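\documentclass[oneside,11pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Grouping total counts reduces the discreteness of exact p-values at a sharp rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Binomial test and Fisher's exact test condition on a total count, which makes their p-values discrete, heterogeneous and conservative. We determine how far this can be repaired without randomization, for allocation fractions bounded away from $0$ and $1$. We partition the possible totals into groups of at most $L$ consecutive values and construct a non-randomized one-sided p-value. It never exceeds the usual p-value, and it is super-uniform given the group for all sample sizes and all values of the nuisance parameter. If the total has null variance $\nu$, then simultaneously for $e^{-c\nu}\le t\le 1/2$ its null distribution function differs from $t$ by a relative error of order at most $\sqrt{\log(1/t)}/(\sqrt{\nu}\min\{L,\sqrt{\nu}\})$. On average over $[t/2,t]$, no non-randomized p-value that is valid given such groups has an error of smaller order. So the unavoidable error is of order $1/\nu$, whereas the usual p-value has an error of order $1/\sqrt{\nu}$. We also show that the new p-value is nearly most powerful against small log ratios, and that under independence it keeps a capped weighted FDR procedure conservative. For one-sided conditional tests in finitely supported lattice exponential families with $n$ observations and $r$ nuisance parameters, the optimal error at levels up to $1/2$ is of order $n^{-(r+1)/2}$ on compact parameter sets.
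\end{abstract}

\section{Introduction}

False discovery rate (FDR) control for count data often rests on the Binomial test (BT) or Fisher's exact test (FET). Both tests condition on a total count, so their null distributions are discrete and change from one hypothesis to the next. \citet{CDS} call this the ``discrete paradigm''. Their weighted FDR (``wFDR'') procedure collects hypotheses with similar totals, gives each collection a data-adaptive weight, and applies the ``BH'' procedure of \citet{BH} to the weighted p-values. The p-values themselves remain as conservative after grouping as they were before.

There are two standard ways to change the p-values. The randomized p-value \citep{Tocher,Habiger} is exactly uniform under the null hypothesis, but two analysts with the same data can reach different decisions. The mid p-value \citep{Lancaster} is reproducible, but it need not be super-uniform. This leaves a basic question. How close to uniform can a valid p-value be if it is a function of the counts alone, and how does the answer depend on how finely the totals are grouped?

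\subsection{Main contributions}

We answer this question up to constant factors for BTs and FETs whose allocation fraction is bounded away from $0$ and $1$. Let $\nu$ be the null variance of the total, and require validity given a group of at most $L$ consecutive totals. At levels $e^{-c\nu}\le t\le1/2$, the fraction of the level that must be wasted is of order
\begin{equation}\label{eps}
\epsilon(t,\nu)=\frac{\sqrt{\log(1/t)}}{\sqrt{\nu}\,\min\{L,\sqrt{\nu}\}}.
\end{equation}
One p-value attains this bound at all these levels at once, and the matching lower bound holds on average over $[t/2,t]$. The case $L=1$ is the usual conditional test. Pooling $L$ totals divides its waste by $L$, until $L$ reaches one standard deviation of the total. For the BT we also show that the range of levels cannot be extended beyond the value of $c$.

The new p-value is exactly valid and never larger than the usual one. Its gain in size is also a gain in power. At the same levels, and against a sufficiently small log ratio $\eta\ge0$, it is at least as powerful as any valid p-value, randomized or not, whose level is lowered by a fraction of order $\epsilon(t,\nu)+\eta\sqrt{\log(1/t)/\nu}$.

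We give two applications. First, under independence the wFDR procedure, restricted to p-values below its tuning parameter, is conservative with the new p-values. When every $\nu$ exceeds a constant multiple of $\log(m/\alpha)$, for $m$ hypotheses and FDR level $\alpha\le1/2$, the above bounds carry over to the BH procedure. Second, we treat conditional tests in lattice exponential families with several nuisance parameters. For one-sided tests in finitely supported families, on compact parameter sets, each nuisance parameter lowers the optimal error by a further factor $n^{-1/2}$.

\subsection{Relation to existing methods}

Earlier work on discreteness is of three kinds.

\begin{itemize}
\item Class I: methods that keep the conditional p-values and pool their null distributions across hypotheses; see \citet{Heyse}, \citet{DDR} and \citet{BS}. Under independence they can recover much of the wasted level. The recovery belongs to a particular procedure and does not yield an individually valid p-value.

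\item Class II: methods that change the p-value at some cost. Besides randomized and mid p-values, for which see also \citet{HR}, one can extract a randomizer from the order of the observations \citep{Korn}, which gives up sufficiency. The idea closest to ours is the approximate conditioning of \citet{PP}, who argued that conditioning less strictly smooths out discreteness. Their p-values are approximations and are not guaranteed to be valid.

\item Class III: exact unconditional tests; see \citet{Barnard}, \citet{Boschloo}, \citet{BB}, \citet{Lloyd} and the review by \citet{FH}. Recently \citet{Baas} maximized average power at a given level by integer programming. These tests are valid, and their power is mostly assessed numerically. They are not designed to stay valid given a group of totals, as weighting requires. We do not know of a proof that any of them attains the rate $1/\nu$ simultaneously over levels, or of a lower bound that involves the group size.
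\end{itemize}

Randomization can be eliminated exactly for finitely many atomless distributions \citep{DWW}. Here the distributions are atomic and form a continuum. Our algorithm draws on the chairman assignment problem \citep{Tijdeman} and on the principle of sigma-delta quantization \citep{DD} that rounding errors with small low-order moments are nearly invisible to smooth averages.

\subsection{Organization of article}

Section~\ref{sec:method} gives the rationale, the algorithm and the three main theorems. Section~\ref{sec:app} contains the two applications, and Section~\ref{sec:disc} discusses limitations. The proofs are in the appendices.

\section{A grouped p-value for the discrete paradigm}\label{sec:method}

\subsection{Testing Poisson means or Binomial means}

Let $X$ and $Y$ be independent counts with total $S=X+Y$.
\begin{itemize}
\item For the BT, $X\sim\mathsf{Pois}(\rho\mu_1)$ and $Y\sim\mathsf{Pois}((1-\rho)\mu_2)$ with $\rho$ known. Set $N=\infty$ and $\eta=\log(\mu_1/\mu_2)$.
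\item For the FET, $X\sim\mathsf{Bin}(q_1,n_1)$ and $Y\sim\mathsf{Bin}(q_2,n_2)$. Set $N=n_1+n_2$ and $\rho=n_1/N$, and let $\eta$ be the log odds ratio.
\end{itemize}
We test $\eta=0$ against $\eta>0$, and write $\theta$ for the pair of unknown parameters. Throughout, $\rho_0\le\rho\le1-\rho_0$ for a fixed $\rho_0>0$. Except in Section~\ref{sec:general} and Appendix~\ref{app:general}, $c$ and $C$ are positive constants that depend only on $\rho_0$. Put
\[
v(s)=s(1-s/N),\qquad \nu=v(\E_\theta S),\qquad \zeta(t)=\sqrt{\log(1/t)}.
\]
Under the null hypothesis, $\nu$ is the variance of $S$.

A ``table'' is a possible value $\omega=(s,x)$ of $(S,X)$. Its ``mass'' $h(\omega)$ is the null probability of $X=x$ given $S=s$, which is Binomial or hypergeometric. Define
\[
d(\omega)=x-\rho s,\qquad p(\omega)=\sum_{y\ge x}h(s,y),\qquad p^-(\omega)=p(\omega)-h(\omega).
\]
Then $p$ is the usual p-value, and $p^*=p^-+Uh$, with $U$ an independent uniform variable, is the randomized p-value.

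A p-value $p'$ is ``non-randomized'' if it is a function of the table. It is ``valid'' if $\Pr_\theta(p'\le t)\le t$ for all $t\in[0,1]$ and all null $\theta$. For a partition of the totals into groups, it is ``valid given the group'' if this inequality holds conditionally on $S\in G$ for every group $G$.

\subsection{Rationale for the grouped p-value}

Fix a level $t$. For each total $s$ exactly one table, denoted by $\omega_s(t)$, has $p^-<t\le p$. The randomized test tosses a coin at this table, and the usual test accepts it unless $p=t$. If $F_s$ is the conditional size of a test and $w$ is the null probability mass function of $S$, then the size of the test is
\[
t+\sum_s w(s)(F_s-t).
\]
For the usual test all the errors $F_s-t$ have the same sign. Since $w$ varies slowly, they can be made to cancel by rejecting $\omega_s(t)$ for some totals and accepting it for neighbouring ones.

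Two requirements make this difficult. The choices must be nested in $t$, since they must define one p-value. Further, the remaining error must be non-positive for every value of the nuisance parameter, including values that concentrate $w$ at one end of a group. We meet the first requirement by arranging the tables of a group in one list, every initial segment of which is balanced at every scale. We meet the second by leaving the usual p-value in place at both ends of the group.

\subsection{A grouping and merging algorithm}

Fix the maximal group size $L\in\{1,2,\ldots,\infty\}$. The algorithm uses even positive integers $b$ and $k$ and a number $\kappa\in(0,1)$. It depends on the design but not on the data.

\begin{itemize}
\item \textbf{Grouping}: let $s$ be the smallest total not yet grouped, and let $v=v(s)$. Let $M\ge2$ be the largest power of two with $2k+bM\le\min\{L,\sqrt v\}$. If $M$ exists and $v\ge\kappa^{-2}$, the $2k+bM$ totals starting at $s$ form a ``proper'' group. Its first $k$ and last $k$ totals are its two ``guards'', and the others form $M$ ``blocks'' of $b$ consecutive totals, numbered $1,\ldots,M$. Otherwise $\{s\}$ is a group by itself. Repeat until all totals are grouped.

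\item \textbf{Ordering}: list the tables of each block in decreasing order of $d$, breaking ties by the total.

\item \textbf{Merging}: merge the $M$ lists of a proper group along a binary tree, preserving the order within each list. Let $D\subseteq\{1,\ldots,M\}$ be a dyadic interval with midpoint $c_D$ whose two halves already have their lists. Let $f_i$ be the mass moved so far from block $i$ to the list of $D$, and put
\begin{equation}\label{torque}
\tau_D=\sum_{i\in D}(i-c_D)f_i .
\end{equation}
Take the next table from the upper half if $\tau_D<0$ or the lower half is exhausted. Otherwise take it from the lower half.

\item \textbf{Assigning p-values}: for $\omega$ in the final list, let $\hat p(\omega)$ be the total mass up to and including $\omega$, divided by $bM$. If $\hat p(\omega)\le1/2$, set
\[
\tilde p(\omega)=\min\bigl\{p(\omega),\,\max\{\hat p(\omega),e^{-\kappa v}\}\bigr\}.
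\]
For all other tables, including those of guards and singleton groups, set $\tilde p=p$.
\end{itemize}

We call $\tilde p$ the ``grouped p-value''. A proper group never runs past $N$, because $N-s\ge v(s)$.

\subsection{Conservativeness and optimality of the grouped p-value}

\begin{theorem}\label{thm:valid}
There are $b$, $k$ and $\kappa$, depending only on $\rho_0$, such that for every $L$ and every design, $p^-<\tilde p\le p$ and $\tilde p$ is valid given the group. Further, for a proper group $G$ with $v=v(\min G)$, a null $\theta$ and $e^{-\kappa v}\le t\le1/2$,
\begin{equation}\label{groupbound}
0\le t-\Pr\nolimits_\theta(\tilde p\le t\mid S\in G)\le C\,\frac{t\zeta(t)}{\sqrt v}\,\max_{s\in G}\Pr\nolimits_\theta(S=s\mid S\in G).
\end{equation}
\end{theorem}

These values of $b$, $k$ and $\kappa$ are used from now on. The factor $t\zeta(t)/\sqrt v$ is the order of the mass of $\omega_s(t)$. So \eqref{groupbound} says that a whole group wastes only a bounded number of tables, however many totals it contains. The next result shows that this is optimal.

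\begin{theorem}\label{thm:rate}
There are $c$ and $C$ such that the following hold for every $L$ and every null $\theta$, with $\epsilon(t,\nu)$ given by \eqref{eps}.
\begin{enumerate}
\item[(i)] If $e^{-c\nu}\le t\le1/2$, then $t\{1-C\epsilon(t,\nu)\}\le\Pr_\theta(\tilde p\le t)\le t$.
\item[(ii)] Let $p'$ be non-randomized and valid given the group, for some partition of the totals into intervals of at most $L$ values. If $e^{-c\nu}\le t\le1/2$, then
\[
\frac2t\int_{t/2}^t\{u-\Pr\nolimits_\theta(p'\le u)\}\,du\ge c\,t\,\epsilon(t,\nu).
\]
With $L=\infty$, this applies to every valid non-randomized p-value.
\item[(iii)] For the BT and $0<t\le e^{-C\nu}$, every valid non-randomized $p'$ has $\Pr_\theta(p'\le t)\le t^2$.
\end{enumerate}
\end{theorem}

The size of a test can be filled up with tables that carry no evidence against the null hypothesis, so accuracy under the null is not enough. The next theorem compares $\tilde p$ with all valid p-values, including those chosen with knowledge of the alternative.

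\begin{theorem}\label{thm:power}
There are $c$ and $C$ such that, if $0\le\eta\le c$ and $e^{-c\nu}\le t\le1/2$, then every valid p-value $p'$, randomized or not, satisfies
\begin{equation}\label{envelope}
\Pr\nolimits_\theta(\tilde p\le t)\ge\Pr\nolimits_\theta\left(p'\le t\left\{1-C\epsilon(t,\nu)-C\frac{\eta\zeta(t)}{\sqrt\nu}\right\}\right).
\end{equation}
Under the same conditions, the usual p-value satisfies
\begin{equation}\label{usual}
\Pr\nolimits_\theta(p\le t)\le\Pr\nolimits_\theta\left(p^*\le t\left\{1-c\frac{\zeta(t)}{\sqrt\nu}\right\}\right).
\end{equation}
\end{theorem}

For example, take $L\ge\sqrt\nu$ and $\eta=O(\nu^{-1/2})$. Relative to the most powerful valid test, $\tilde p$ then loses a fraction $O(\zeta/\nu)$ of the level, whereas $p$ loses a fraction of order at least $\zeta/\sqrt\nu$.

For a two-sided test, run the algorithm again with the two samples exchanged and double the smaller p-value. The two runs use the same groups. So the result is valid given the group and is at most the doubled usual p-value.

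\section{Two applications}\label{sec:app}

\subsection{Application to FDR procedures}

Consider $m$ independent pairs of counts, with parameters $\eta_i$ and $\nu_i$ and grouped p-values $\tilde p_i$. The designs may differ. Let $G_i$ be the group that contains the $i$th total, and let $\pi_0$ be the proportion of true null hypotheses.

Partition the hypotheses into $l$ classes by any rule that depends on the data only through $(G_1,\ldots,G_m)$. For example, one may use sample quantiles of the midpoints of the $G_i$. Fix $\lambda\in(0,1)$. Let $m_j$ be the size of class $j$, let $R_j$ be the number of its p-values that are at most $\lambda$, and let $R=\sum_jR_j$. The weights of \citet{NS}, used by \citet{CDS}, are
\[
W_j=\frac{(m_j-R_j+1)(R+l-1)}{m(1-\lambda)R_j}.
\]
The ``capped wFDR procedure'' replaces each $\tilde p_i\le\lambda$ in class $j$ by $W_j\tilde p_i$, replaces each $\tilde p_i>\lambda$ by $\infty$, and applies the BH procedure.

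\begin{theorem}\label{thm:fdr}
Let the $m$ pairs be independent, and let $\alpha\in(0,1)$ be the nominal FDR level.
\begin{enumerate}
\item[(i)] The capped wFDR procedure has FDR at most $\alpha$. The BH procedure applied to $\{\tilde p_i\}$ has FDR at most $\pi_0\alpha$ and makes every rejection that it makes with $\{p_i\}$.
\item[(ii)] Suppose that $\alpha\le1/2$ and $\min_i\nu_i\ge C\log(m/\alpha)$, and put $\epsilon_m=\epsilon(\alpha/m,\min_i\nu_i)$. The FDR of the BH procedure is at least $\pi_0\alpha(1-C\epsilon_m)$ with $\{\tilde p_i\}$. With $\{p_i\}$ it is at most $\pi_0\alpha(1-c/\sqrt{\max_i\nu_i})$.
\item[(iii)] Suppose in addition that $0\le\eta_i\le c$ for all $i$, and put
\[
\epsilon_m'=\epsilon_m+\max_i\eta_i\sqrt{\log(m/\alpha)/\nu_i}.
\]
Let each $p_i'$ be any valid p-value computed from the $i$th pair and its own independent randomizer. Each hypothesis is at least as likely to be rejected by the BH procedure with $\{\tilde p_i\}$ at level $\alpha$ as with $\{p_i'\}$ at level $\alpha(1-C\epsilon_m')$.
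\end{enumerate}
\end{theorem}

The difference between $p$ and $\tilde p$ can be of first order. Let $L=\infty$ and let $\nu$ be a large fixed multiple of $\log m$. At the smallest critical value $\alpha/m$, a null $p$ wastes a fraction of the level that stays bounded away from zero as $m\to\infty$, by \eqref{usual}. A null $\tilde p$ wastes a fraction $O((\log m)^{-1/2})$.

\subsection{Application to tests with several nuisance parameters}\label{sec:general}

The merging idea does not depend on the form of the conditional test. Suppose that under the null hypothesis the sufficient statistic $S\in\mathbb Z^r$ is a sum of $n$ independent vectors with mass function proportional to $a(z)e^{\beta\cdot z}$. Here $\beta$ ranges over the natural parameter space $\mathcal B$, and the differences of the support points of $a$ generate $\mathbb Z^r$. Let $\mu(\beta)$ be the mean of one summand.

Let $p$ be any exact conditional p-value. That is, given $S=s$, it takes finitely many values, and $\Pr(p\le u\mid S=s)=u$ under the null at each of them. Fix compact sets $\mathcal K\subset\operatorname{int}\mathcal K'$ and $\mathcal K'\subset\operatorname{int}\mathcal B$. Let $\Delta_n$ be the largest atom of the conditional null distributions of $p$ over $s\in n\mu(\mathcal K')$. In this subsection the constants depend only on the family, $\mathcal K$ and $\mathcal K'$.

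\begin{theorem}\label{thm:general}
There is a function $\tilde p$ of $(S,p)$, non-decreasing in $p$ and valid for all $\beta\in\mathcal B$, such that $|\tilde p-p|\le C\Delta_n$ and
\[
0\le t-\Pr\nolimits_\beta(\tilde p\le t)\le C(\Delta_nn^{-r/2}+e^{-cn})\qquad\text{for }\beta\in\mathcal K,\ 0\le t\le1-C\Delta_n.
\]
Suppose further that $p$ is the upper conditional tail probability of an integer statistic $X$. Suppose that under the null $(S,X)$ is a sum of $n$ independent vectors with mass function proportional to $a(z,x)e^{\beta\cdot z}$, on a finite support whose differences generate $\mathbb Z^{r+1}$. Then for $\beta\in\mathcal K$,
\[
\sup_{0\le t\le1/2}\{t-\Pr\nolimits_\beta(\tilde p\le t)\}\le Cn^{-(r+1)/2},
\]
and for every valid function of $(S,X)$ this supremum is at least $cn^{-(r+1)/2}$.
\end{theorem}

The first part allows any ordering of the outcomes, including the two-sided ordering by null probabilities used by \citet{CDS}. An example of the second part is the exact test that the common odds ratio of $r$ strata equals one, with all sample sizes fixed integer multiples of $n$.

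\section{Discussion}\label{sec:disc}

For the BT and the FET, an error of order $\nu^{-1/2}$ comes from conditioning on the exact total, and only an error of order $\nu^{-1}$ is forced by the discreteness of the data. This bears on the choice of the number of groups, which \citet{CDS} left open. As far as the null distributions are concerned, groups one standard deviation wide are as good in order as no conditioning at all. Narrower groups increase the waste in inverse proportion to their width.

Our results identify rates and have several limitations. We have not computed the constants or run simulations. The constants produced by the proof are large, and $\tilde p=p$ at small counts. A practical version could retain the merged list and calibrate it numerically over the nuisance parameter, and it would be useful to compare such a version with the tests of Class III.

The grouped p-value is monotone in $X$ for each total, but we do not claim the convexity condition of \citet{Barnard} across totals. It need not be valid given the exact total, so weights may use the total only through its group. Finally, Theorem~\ref{thm:general} concerns the unconditional null distribution only. We have not proved analogues of Theorems~\ref{thm:valid} and~\ref{thm:power} for several nuisance parameters.

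\appendix

\section{Three auxiliary lemmas}

The constants in $O(\cdot)$ and $\asymp$ depend only on $\rho_0$. They do not depend on $b$, $k$ or $\kappa$ until these have been fixed in Appendix~\ref{app:valid}. We write $\nabla^2w_i=w_{i+1}-2w_i+w_{i-1}$, and $\bar\Phi$ is the standard Normal tail function. Given $v$ and $t$, set
\[
\gamma=\zeta(t)/\sqrt v,\qquad \Delta=t\gamma .
\]

The first lemma is a form of the classical signed root approximation; see \citet{ZS} for a sharper Binomial version.

\begin{lemma}\label{lem:normal}
There is a $c_0>0$ such that the following hold when $v=v(s)$ and $e^{-c_0v}\le t\le3/4$.
\begin{enumerate}
\item[(a)] If $d=d(s,x)$ satisfies $|d|\le\rho_0v/2$, then $h(s,x+1)/h(s,x)$ and $h(s+1,x+1)/h(s,x)$ are both $\exp\{O((1+|d|)/v)\}$.
\item[(b)] $h(\omega_s(t))\asymp\Delta$ and $d(\omega_s(t))=O(\gamma v)$. Every table with total $s$ and $p^-<2t$ has mass $O(\Delta)$.
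\item[(c)] If $t\le1/2$, then $d(\omega_s(t))=d_t(s)+O(1)$, where $d_t$ is a smooth function of real $s$ with $d_t=O(\gamma v)$, $d_t'=O(\gamma)$ and $d_t''=O(\gamma/v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A small $c_0$ forces $v$ to be large. The four cells of the table are $O_j=E_j+\iota_jd$, where $(\iota_j)=(1,-1,-1,1)$ and
\[
(E_j)=\bigl(\rho s,\ (1-\rho)s,\ \rho(N-s),\ (1-\rho)(N-s)\bigr).
\]
For the BT only the first two cells are present. Each $E_j$ is at least $\rho_0v$, and $\sum_jE_j^{-1}=\sigma^{-2}$ with $\sigma^2=\rho(1-\rho)v$.

For the FET the two ratios in (a) are
\[
\frac{O_2O_3}{(O_1+1)(O_4+1)}\qquad\text{and}\qquad\frac{O_3(s+1)}{(O_1+1)(N-s)},
\]
and for the BT they are the limits as $N\to\infty$. This proves (a). It also shows that $h(s,\cdot)$ is log-concave with mode at $d=O(1)$, and that the first ratio is at most $1-c$ when $d\ge\rho_0v/4$.

For $|d|\le\rho_0v/2$ define
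\[
I(s,d)=\sum_jO_j\log\frac{O_j}{E_j}=\int_0^d(d-y)\sum_j(E_j+\iota_jy)^{-1}dy,\qquad z(d)=\operatorname{sign}(d)\sqrt{2I(s,d)} .
\]
The integral form gives $z'(d)=\sigma^{-1}\exp\{O(|d|/v)\}$. Stirling's formula gives
\begin{equation}\label{stirling}
h(s,x)=\frac{e^{-I(s,d)}}{\sqrt{2\pi}\,\sigma}\,e^{O((1+|d|)/v)}=\{\bar\Phi(z(d))-\bar\Phi(z(d+1))\}\,e^{O((1+|d|)/v)} .
\end{equation}
The tables with $d\ge\rho_0v/4$ therefore have total mass $O(e^{-cv})$. Sum \eqref{stirling} over the rest of the upper tail, using $|d|\asymp|z|\sqrt v$ and
\[
\int_z^\infty(1+|y|)e^{-y^2/2}dy=O((1+|z|)\bar\Phi(z))\qquad(z\ge-2).
\]
For $-2\le z\le c'\sqrt v$ with $c'$ small, this yields
\[
p(s,x)=\bar\Phi(z)\{1+O((1+|z|)/\sqrt v)\}=\bar\Phi\bigl(z+O(v^{-1/2})\bigr).
\]
The last step uses $-(\log\bar\Phi)'\asymp1+|z|$ in this range.

Hence $\omega_s(t)$ has $z=z_t+O(v^{-1/2})$, where $z_t=\bar\Phi^{-1}(t)$ and $1+|z_t|\asymp\zeta(t)$. Together with \eqref{stirling} this gives the first two claims of (b). For $t<1/8$ the third claim follows from the first, applied at $2t$, and unimodality. For $t\ge1/8$ it follows from $\max_xh(s,x)=O(v^{-1/2})$.

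For (c), let $d_t(s)\ge0$ solve $I(s,d_t(s))=z_t^2/2$. Since $z'\asymp v^{-1/2}$, we have $d(\omega_s(t))=d_t(s)+O(1)$ and $d_t=O(\gamma v)$. If $t=1/2$ then $d_t\equiv0$. Otherwise, differentiation under the integral gives, for $d>0$,
\[
I_d\asymp d/v,\quad I_{dd}=O(1/v),\quad I_s=O(d^2/v^2),\quad I_{sd}=O(d/v^2),\quad I_{ss}=O(d^2/v^3).
\]
Implicit differentiation now gives $d_t'=O(d_t/v)$ and $d_t''=O(d_t/v^2)$.
\end{proof}

The second lemma compares neighbouring totals. For a set $\mathcal R$ of tables, $F_s$ denotes the mass of its tables with total $s$.

\begin{lemma}\label{lem:local}
Consider at most $b$ consecutive totals to which Lemma~\ref{lem:normal} applies, with $v(s)\asymp v$. Suppose that $b\gamma$ is sufficiently small. There are $h_0\asymp\Delta$ and $d_0$ such that every table with one of these totals and with $u=d-d_0\in[-5,5]$ satisfies
\begin{equation}\label{linear}
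p=t+h_0\{\tfrac12-u+O(b\gamma)\},\qquad p^-=t+h_0\{-\tfrac12-u+O(b\gamma)\}.
\end{equation}
Further, list the tables in decreasing order of $d$, and let $s$ and $s+1$ be two of the totals.
\begin{enumerate}
\item[(a)] If $\mathcal R=\{p\le t\}$, or if $\mathcal R$ is an initial segment that omits a table with $p\le t$, then $F_s+F_{s+1}\le2t-\rho_0h_0/2$.
\item[(b)] If $\mathcal R$ is an initial segment that contains a table with $p^-\ge t$, then $F_s+F_{s+1}\ge2t+\rho_0h_0/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw the $s+1$ counts one at a time. This gives $p(s+1,x+1)=p(s,x+1)+\pi h(s,x)$, where $\pi=\rho-d/(N-s)$ is the conditional probability that the last count belongs to the first sample. So, when $d=O(\gamma v)$, each of the moves $(s,x)\to(s,x+1)$ and $(s,x)\to(s+1,x+1)$ decreases $p$ by
\[
h(s,x)\{\text{increase of }d+O(\gamma)\}.
\]
By Lemma~\ref{lem:normal}(a), each move multiplies $h$ by $1+O(\gamma)$.

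Let $s_0$ be one of the totals, let $h_0=h(\omega_{s_0}(t))$, and choose $d_0$ so that \eqref{linear} is exact at $\omega_{s_0}(t)$. Every table with $|u|\le5$ is reached from $\omega_{s_0}(t)$ by $O(b)$ moves or reversed moves along which $u$ stays bounded. This proves \eqref{linear}.

By \eqref{linear} and monotonicity in $x$, there is a $\delta=O(b\gamma)$ such that $p\le t$ implies $u\ge1/2-\delta$, and $p^-\ge t$ implies $u\le-1/2+\delta$. In case (a), all tables of $\mathcal R$ therefore have $u\ge1/2-\delta$. The smallest such values of $u$ at the totals $s$ and $s+1$ differ by $\rho$ modulo $1$, so their sum is at least $1-2\delta+\rho_0$. The first formula in \eqref{linear} gives $F_s+F_{s+1}\le2t-h_0\{\rho_0-O(b\gamma)\}$.

In case (b), $\mathcal R$ contains all tables with $u>-1/2+\delta$. The largest remaining values of $u$ at the two totals sum to at most $-1+2\delta-\rho_0$. The second formula in \eqref{linear} gives the claim.
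\end{proof}

The third lemma is the key property of the merging step. Its bounds do not grow with $M$.

\begin{lemma}\label{lem:merge}
Take an initial segment of the final list in which every table has mass at most $H$. Let $f_i$ be its mass in block $i$, let $\bar f=M^{-1}\sum_if_i$, and let $e_i=f_i-\bar f$. Then $|e_i|\le4H$. Further, if $w_1,\ldots,w_M$ are positive and $\nabla^2\log w_i=O(M^{-2})$, then
\[
\Bigl|\sum_iw_ie_i\Bigr|\le CH\max_iw_i .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} The segment induces an initial segment of the list of every dyadic interval $D$. All blocks have the same total mass $b$. So $\tau_D\ge0$ when the upper half of $D$ is exhausted, and $\tau_D\le0$ when the lower half is. The merging rule is therefore well defined, and it raises $\tau_D$ only when $\tau_D\le0$ and lowers it only when $\tau_D\ge0$. Hence
\[
|\tau_D|\le H(|D|-1)/2 .
\]
Note that \eqref{torque} is unchanged when $f_i$ is replaced by $e_i$.

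Let $e_D=\sum_{i\in D}e_i$, and let $D'$ and $D''$ be the lower and upper halves of $D$. The identity
\[
\tau_D=\tau_{D'}+\tau_{D''}+|D|(e_{D''}-e_{D'})/4
\]
gives $|e_{D''}-e_{D'}|\le4H$. So $|e_{D'}|$ and $|e_{D''}|$ are at most $|e_D|/2+2H$. Since $e_D=0$ at the root, $|e_D|\le4H$ for every $D$.

\textbf{Step 2.} Split $\{1,\ldots,j-1\}$ from left to right into dyadic intervals of strictly decreasing lengths. Each such $D$ has $j-c_D\le3|D|/2$, so
\[
\Bigl|\sum_{i\in D}(j-i)e_i\Bigr|=|(j-c_D)e_D-\tau_D|\le7H|D| .
\]
Thus $|\sum_i(j-i)_+e_i|\le7Hj$. In the same way, $|\sum_i(i-j)_+e_i|\le7H(M-j)$. Now write
\[
w_i=g(i)+\sum_{1<j\le M/2}(j-i)_+\nabla^2w_j+\sum_{M/2<j<M}(i-j)_+\nabla^2w_j ,
\]
where $g$ is affine, and put $V=\sum_{1<j<M}\min\{j,M-j\}|\nabla^2w_j|$. Then $\max|g|\le\max w+V$. The sum $\sum_ig(i)e_i$ is the slope of $g$ times $\tau_D$ at the root, so its absolute value is at most $H\max|g|$. Hence
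\[
\Bigl|\sum_iw_ie_i\Bigr|\le H\max w+8HV.
\]

\textbf{Step 3.} By assumption, $\log(w_{i+1}/w_i)=-\beta+O(1/M)$ for some $\beta$. If $\beta\ge0$, then $w_i\asymp w_1e^{-\beta(i-1)}$ and
\[
|\nabla^2w_j|\le Cw_1e^{-\beta(j-2)}\bigl(\min\{1,\beta^2\}+M^{-2}\bigr).
\]
Multiplying by $j$ and summing gives $V\le Cw_1$. If $\beta<0$, the same argument from the other end gives $V\le Cw_M$.
\end{proof}

\section{Proof of Theorem~\ref{thm:valid}}\label{app:valid}

There is nothing to prove for singleton groups, so fix a proper group $G$. We choose $b$ large, then $k$ large, and then $\kappa$ small. Since $|v'|\le1$ and $|G|\le\sqrt v$, we have $v(s)\asymp v$ on $G$. For $e^{-\kappa v}\le t\le3/4$ we have $\gamma\le\sqrt\kappa$. So Lemmas~\ref{lem:normal} and~\ref{lem:local} apply to every block, and to every pair of consecutive totals, once $\kappa$ is small.

In Steps 1 to 3 we fix such a $t$. Let $\mathcal R_t$ be $\{\hat p\le t\}$ on the blocks and $\{p\le t\}$ on the guards, and let $F_s$ be its mass at the total $s$.

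\textbf{Step 1.} We show that every block has nearly the right mass. Let $H$ be the largest mass of a table of $G$ with $p^-<2t$, so that $H\le C\Delta$. Suppose that the final list contains a table with $p^-\ge2t$, and let $\omega$ be the first one.

Since $h_0=O(\gamma t)$, formula \eqref{linear} shows that $\omega$ has $u<-4$ in its block. All tables of this block with $u\ge-4$ therefore precede $\omega$, and by \eqref{linear} their mass is at least $b(t+3h_0)$. By Lemma~\ref{lem:merge}, the segment that precedes $\omega$ has
\[
\bar f\ge b(t+3h_0)-4H>bt
\]
when $b$ is large. So the segment $\{\hat p\le t\}$ and the table that follows it both precede $\omega$.

Whether or not such an $\omega$ exists, all these tables thus have mass at most $H$. For the segment $\{\hat p\le t\}$ we conclude that
\begin{equation}\label{blockmass}
bt-H/M<\bar f\le bt,\qquad |f_i-bt|\le5H\quad(1\le i\le M).
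\end{equation}

\textbf{Step 2.} We claim that
\begin{equation}\label{sandwich}
\{p\le t\}\subseteq\mathcal R_t\subseteq\{p^-<t\}.
\end{equation}
If either inclusion failed in block $i$, then Lemma~\ref{lem:local}, applied to $b/2$ disjoint pairs of totals, would give $|f_i-bt|\ge b\rho_0h_0/4$. Since $H/h_0=O(1)$, this contradicts \eqref{blockmass} when $b$ is large. Fix such a $b$. By \eqref{sandwich} and Lemma~\ref{lem:normal}(b), $|F_s-t|\le C\Delta$ for every $s\in G$.

\textbf{Step 3.} Let $w$ be the mass function of $S$ under a null $\theta$, and let $w_*$ be its maximum over the blocks. Whatever the nuisance parameter,
\[
\nabla^2\log w(s)=-\log(1+1/s)-\log(1+1/(N-s)),
\]
which lies in $[-C/v,0]$ on $G$. Since $bM\le\sqrt v$, the values $w_i$ of $w$ at the first totals of the blocks satisfy the condition of Lemma~\ref{lem:merge}.

As $w$ is unimodal, its oscillations over the blocks sum to at most $2w_*$. So replacing $w(s)$ by $w_i$ on block $i$ changes the sum below by at most $Cb\Delta w_*$. Lemma~\ref{lem:merge} and \eqref{blockmass} now give
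\begin{equation}\label{inner}
\Bigl|\sum_{s\text{ in the blocks}}w(s)(F_s-t)\Bigr|\le Cb\Delta w_* .
\end{equation}

On $G$, $\log w$ is within $O(1)$ of an affine function. So $w\ge cw_*$ throughout one of the two guards. We have $F_s\le t$ on both guards, and by Lemma~\ref{lem:local}(a) this guard contributes at most $-ck\Delta w_*$ to $\sum_sw(s)(F_s-t)$. Fix $k$ so large that this outweighs \eqref{inner}. Then
\begin{equation}\label{whole}
-C(b+k)\Delta\max_Gw\le\sum_{s\in G}w(s)(F_s-t)\le0 .
\end{equation}

\textbf{Step 4.} By \eqref{sandwich}, the set $\{\tilde p\le t\}$ in $G$ is as follows.
\begin{itemize}
\item For $t<e^{-\kappa v}$ it equals $\{p\le t\}$.
\item For $e^{-\kappa v}\le t\le1/2$ it equals $\mathcal R_t$.
\item For $1/2<t\le3/4$ it is contained in $\mathcal R_t$.
\item For $t>3/4$ it equals $\{p\le t\}$, because the tables of $\mathcal R_{1/2}$ have $p\le1/2+Cv^{-1/2}\le3/4$.
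\end{itemize}
Validity given the group and \eqref{groupbound} now follow from \eqref{whole}. Finally, if $\tilde p(\omega)<p(\omega)$, then $t=\tilde p(\omega)$ lies in $[e^{-\kappa v},1/2]$ and $\omega\in\mathcal R_t$. So $p^-(\omega)<\tilde p(\omega)$ by \eqref{sandwich}. \qed

\section{Proofs of Theorems~\ref{thm:rate} and~\ref{thm:power}}

In this appendix $\gamma=\zeta(t)/\sqrt\nu$, $\Delta=t\gamma$ and $\ell=\min\{L,\sqrt\nu\}$, so that $t\epsilon(t,\nu)=\Delta/\ell$. Let
\[
\mathcal I=\{s:|s-\E_\theta S|\le\nu/2\}.
\]
Then $v(s)\asymp\nu$ on $\mathcal I$. The variance of $S$ is at most $\nu$, so Bernstein's inequality gives $\Pr_\theta(S\notin\mathcal I)\le2e^{-c_1\nu}$ for an absolute constant $c_1$. We take the constant $c$ of the theorems small compared with $c_0$, $c_1$ and $\kappa$. The condition $e^{-c\nu}\le t\le1/2$ then makes $\nu$ large and $\gamma$ small.

\subsection{Proof of Theorem~\ref{thm:rate}}

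Let $w$ be the null mass function of $S$.

\textbf{Part (i).} Every group $G$ that meets $\mathcal I$ has $|G|\asymp\ell$. It contributes at most $C\Delta\max_Gw$ to $t-\Pr_\theta(\tilde p\le t)$. This follows from \eqref{groupbound} for proper groups and from Lemma~\ref{lem:normal}(b) for singletons. The maximum of $w$ on $G$ is at most its average plus its oscillation. By unimodality,
\[
\sum_G\max_Gw\le C/\ell+2\max w\le C/\ell .
\]
The other groups contribute at most $2te^{-c_1\nu}\le C\Delta/\ell$.

\textbf{Part (ii).} We first bound the area above a discrete distribution function. Let $P$ be a distribution on tables such that $F(u)=P(p'\le u)\le u$ for all $u$. We claim that, for $0<a\le t/4$,
\begin{equation}\label{area}
\sum_{\omega:\,p'(\omega)\le t}\min\{P(\omega),a\}\le\frac t8
\quad\Longrightarrow\quad
\int_{t/2}^t\{u-F(u)\}\,du\ge\frac{at}8 .
\end{equation}
Let $Q$ be the quantile function of $F$. If $y\in[t/2,3t/4]$ and $Q(y)<y+a$, then $Q(y)\le t$ and $y>F(Q(y))-a$. Apart from a null set, such a $y$ lies in a jump of $F$ on $[0,t]$ and within $a$ of the top of that jump. These $y$ therefore have measure at most $t/8$. For every other $y\in[t/2,3t/4]$ we have $F(u)<y\le u$ on $y\le u<y+a$. Fubini's theorem gives \eqref{area}.

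Call a table ``extreme'' if $p\le t/64$ or $p^-\ge1-t/64$. At each total the extreme tables have mass at most $t/32$. Apply Lemma~\ref{lem:normal}(b) to both tails and use unimodality. Every other table with total in $\mathcal I$ then has $h\ge c_2\Delta$.

Suppose that $L\le\sqrt\nu$. The groups that meet $\{|s-\E_\theta S|\le2\sqrt\nu\}$ have total probability at least $3/4$, and $w$ varies by a bounded factor on each of them. Given such a group, each of its non-extreme tables has probability at least $c_3\Delta/L$. With $a=c_3\Delta/(16L)$, the sum in \eqref{area} for the conditional distribution is at most $t/32+t/16$. Average the conclusion of \eqref{area} over these groups. The other groups make a non-negative contribution, so the claim follows.

Suppose that $L>\sqrt\nu$. We use only that $p'$ is valid. Let $F_s$ be the mass of $\{p'\le t\}$ at the total $s$. For $s_0\in\mathcal I$, the null distribution with mean total $s_0$ gives probability of order $\nu^{-1/2}$ to each total within $\sqrt\nu$ of $s_0$. So validity implies
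\[
\sum_{|s-s_0|\le\sqrt\nu}F_s\le Ct\sqrt\nu .
\]
Further, $w(s)\le C\nu^{-1/2}\exp(-|s-\E_\theta S|/\sqrt\nu)$ on $\mathcal I$. Summing over such windows gives
\[
\sum_{|s-\E_\theta S|>A\sqrt\nu}w(s)F_s\le Cte^{-A}+2e^{-c_1\nu}\le t/32
\]
for a large constant $A$. Each non-extreme table with $|s-\E_\theta S|\le A\sqrt\nu$ has probability at least $c_4\Delta/\sqrt\nu$. With $a=c_4\Delta/(16\sqrt\nu)$, the sum in \eqref{area} for $P=\Pr_\theta$ is at most $t/32+t/32+t/16$. This proves (ii).

\textbf{Part (iii).} If $p'(\omega)\le t$, then $\omega$ has probability at most $t$ under every null parameter. This excludes the total $0$. A table with total $s\ge1$ has probability at least $(\rho_0/e)^s$ under the null distribution with mean total $s$. So $p'\le t$ implies $S\ge s_1=\log(1/t)/\log(e/\rho_0)$. If $\log(1/t)\ge C\nu$ with $C$ large, then $e\nu/s_1\le(\rho_0/e)^2$. The Chernoff bound gives $\Pr_\theta(S\ge s_1)\le(e\nu/s_1)^{s_1}\le t^2$. \qed

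\subsection{Proof of Theorem~\ref{thm:power}}

We find a null parameter $\theta'$ whose Neyman--Pearson boundary against $\theta$ is tangent to the curve $d_t$. This reduces the comparison of powers to a comparison of sizes at $\theta'$.

\textbf{Step 1.} Let $\bar s=\E_\theta S$, and let $\theta_0$ be the null parameter with mean total $\bar s$. The natural parameters of the two samples under $\theta$ differ from that of $\theta_0$ by $\beta+(1-\rho)\eta$ and $\beta-\rho\eta$, for some $|\beta|\le\eta$. Since the mean totals agree, Taylor expansion gives $\beta=O(\eta^2)$. Hence
\[
\Pr\nolimits_\theta(\omega)=\Pr\nolimits_{\theta_0}(\omega)\exp\{\eta d(\omega)+\beta(s-\bar s)-A\},\qquad A=O(\eta^2\nu).
\]
For real $y$ with $|y-\bar s|\le\nu/2$, tilt $\theta_0$ by $\exp\{(\beta+\eta d_t'(y))s\}$. The result is a null distribution whose mean total is $\bar s+O(\eta(\eta+\gamma)\nu)$ and is continuous in $y$. By the intermediate value theorem, this mean equals $y$ for some $y$ with $|y-\bar s|\le\nu/4$.

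Let $\theta'$ be this null parameter, and let $T(s)=d_t(y)+d_t'(y)(s-y)$. Then, for a constant $K$,
\begin{equation}\label{lr}
\Pr\nolimits_\theta(\omega)=K\Pr\nolimits_{\theta'}(\omega)\,e^{\eta\{d(\omega)-T(s)\}},\qquad \log K=O(\eta(\eta+\gamma)\nu).
\end{equation}

\textbf{Step 2.} Let $\phi$ be any test. Let $\psi$ be a test that, for each $s\in\mathcal I$, rejects above and accepts below a value of $x$ within $O(1)$ of that of $\omega_s(t)$. We claim that
\begin{equation}\label{np}
\E_\theta(\phi-\psi)\le K\bigl\{\E_{\theta'}(\phi-\psi)+C\eta\Delta+\Delta/\sqrt\nu\bigr\}.
\end{equation}
By \eqref{lr},
\[
\E_\theta(\phi-\psi)=K\E_{\theta'}(\phi-\psi)+K\E_{\theta'}\bigl[(\phi-\psi)(e^{\eta(d-T)}-1)\bigr].
\]
For $s\in\mathcal I$, the last integrand is positive only between the boundary of $\psi$ and the line $d=T(s)$. Put $\xi=(s-y)/\sqrt\nu$. By Lemma~\ref{lem:normal}(c), these two boundaries are at most $J=C(1+\gamma\xi^2)$ apart. There are at most $J+1$ tables between them. Each has $d=O(\gamma\nu)$, and so has mass at most $C\Delta e^{C\gamma J}$ by Lemma~\ref{lem:normal}(a) and (b). At each of them the integrand is at most $\eta Je^{\eta J}$. The totals in $\mathcal I$ therefore contribute at most
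\[
CK\eta\Delta\,\E_{\theta'}\bigl[(1+\xi^2)^2e^{C\gamma\xi^2}\mathbf 1_{\{S\in\mathcal I\}}\bigr]\le CK\eta\Delta .
\]
Here we used that $\gamma$ is small and that, by Bernstein's inequality, $\xi$ has sub-Gaussian tails on $\mathcal I$.

The other totals contribute at most
\[
\Pr\nolimits_\theta(S\notin\mathcal I)+K\Pr\nolimits_{\theta'}(S\notin\mathcal I)\le2(1+K)e^{-c_5\nu},
\]
with $c_5$ an absolute constant. By the bound on $\log K$ in \eqref{lr} and $t\ge e^{-c\nu}$, this is at most $K\Delta/\sqrt\nu$ when $c$ is small. This proves \eqref{np}.

\textbf{Step 3.} Let $\psi$ be the test $\{\tilde p\le t\}$, which is allowed because $p^-<\tilde p\le p$. Since $v(y)\asymp\nu$, Theorem~\ref{thm:rate}(i) gives $\E_{\theta'}\psi\ge t-C\Delta/\ell$. Let $\phi$ be the test $\{p'\le t'\}$, so that $\E_{\theta'}\phi\le t'$. The right side of \eqref{np} is non-positive for $t'=t-C'(\Delta/\ell+\eta\Delta)$ with $C'$ large. This is \eqref{envelope}.

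Now let $\phi$ be the test $\{p\le t\}$. Consecutive totals in $\mathcal I$ have comparable probabilities under $\theta'$, so Lemma~\ref{lem:local}(a) gives $\E_{\theta'}\phi\le t-2c_6\Delta$. Let $\psi$ be the randomized test $\{p^*\le t-c_6\Delta\}$, which is allowed by Lemma~\ref{lem:normal}(a) and (b). The right side of \eqref{np} is at most $K\Delta(-c_6+C\eta+\nu^{-1/2})$, which is negative when $c$ is small. This gives \eqref{usual}. \qed

\section{Proof of Theorem~\ref{thm:fdr}}

\textbf{Part (i).} Condition on $(G_1,\ldots,G_m)$. The classes are then fixed, the p-values are still independent, and the null p-values are super-uniform by Theorem~\ref{thm:valid}. We follow the leave-one-out argument of \citet{NS} and \citet{CDS}.

Let $i$ be a true null hypothesis in class $j$. Let $W_j^{(i)}$ and $D^{(i)}$ be the weight and the number of rejections when $\tilde p_i$ is replaced by $0$. If $i$ is rejected, then $\tilde p_i\le\lambda$, so the replacement changes neither the weights nor the number of rejections. The contribution of $i$ to the FDR is thus at most
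\[
\E\left[\frac{\mathbf 1\{\tilde p_i\le\alpha D^{(i)}/(mW_j^{(i)})\}}{D^{(i)}}\right]
\le\frac\alpha m\E\left[\frac1{W_j^{(i)}}\right]
\le\alpha\,\E\left[\frac{\mathbf 1\{\tilde p_i>\lambda\}}{m_j-R_j}\cdot\frac{R_j+1}{R+l}\right],
\]
with $0/0=0$. The last step uses independence and $1-\lambda\le\Pr(\tilde p_i>\lambda)$. Summing over $i$ gives at most $\alpha\,\E\sum_j(R_j+1)/(R+l)=\alpha$.

For the BH procedure, let $\tilde F_i$ be the distribution function of $\tilde p_i$. The same replacement gives the identity
\begin{equation}\label{bhid}
\mathrm{FDR}=\sum_{i:\,\eta_i=0}\E\bigl[\tilde F_i(\alpha D^{(i)}/m)/D^{(i)}\bigr],
\end{equation}
which is at most $\pi_0\alpha$. The BH rejection set grows when p-values decrease, and $\tilde p_i\le p_i$.

\textbf{Part (ii).} All critical values lie in $[\alpha/m,1/2]\subseteq[e^{-c\nu_i},1/2]$. Insert Theorem~\ref{thm:rate}(i) into \eqref{bhid}. For $\{p_i\}$, insert \eqref{usual} with $\eta=0$ into the corresponding identity.

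\textbf{Part (iii).} Let $\alpha'=\alpha(1-C\epsilon_m')$. By \eqref{envelope}, $\Pr(\tilde p_i\le\alpha j/m)\ge\Pr(p_i'\le\alpha'j/m)$ for all $i$ and $1\le j\le m$. So the index $\min\{j\le m:\tilde p_i\le\alpha j/m\}$, with $\min\emptyset=\infty$, is stochastically no larger than the corresponding index of $p_i'$ at level $\alpha'$. Couple these indices independently over $i$. The BH rejection set is a function of the indices and grows when they decrease, which proves the claim. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

We first extend the merging step to $r$ dimensions, where moments up to degree $r$ must be balanced. Let $\mathcal P$ be the space of polynomials on $\mathbb R^r$ of degree at most $r$. Let $B$ be a large integer that depends only on $r$. Split a lattice cube of side $B^J$ into $A=B^r$ equal ``children'', and repeat down to single points. We call the resulting cubes its ``subcubes''.

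\begin{lemma}\label{lem:multi}
Attach to each point $s$ of a cube $Q$ of side $B^J$ an infinite list of items with masses in $(0,H]$ and infinite total mass. The lists can be merged, preserving their orders, with the following property. For every initial segment, with mass $f_s$ from the list at $s$ and $\bar f=|Q|^{-1}\sum_sf_s$,
\[
\Bigl|\sum_{s\in D}P(s)(f_s-\bar f)\Bigr|\le CH\max_{s\in D}|P(s)|
\]
for every subcube $D$ and every $P\in\mathcal P$.
\end{lemma}

\begin{proof}
Consider a subcube $D$ with children $D_1,\ldots,D_A$ whose lists have been built. Write $P[i]$ for the average of $P$ over $D_i$, write $P[D]$ for its average over $D$, and let $i(s)$ be the index of the child that contains $s$. Define
\[
\langle P,P'\rangle=A^{-1}\sum_iP[i]P'[i].
\]
Rescale $D$ to the unit cube. As $B\to\infty$, this form converges on $\mathcal P$ to the $L^2$ inner product, uniformly in the size of $D$. So for large $B$ it has an orthonormal basis $(P_j)$ whose values and gradients on the unit cube are bounded in terms of $r$ alone. Put
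\[
\xi_i(s)=A^{-1}\sum_jP_j[i]\,\{P_j(s)-P_j[i(s)]\}.
\]
Then $|\xi_i|\le C/(AB)\le1/(2A)$ when $B$ is large. Further, $\sum_i\xi_i(s)P[i]=P(s)-P[i(s)]$ for all $P\in\mathcal P$. Therefore the quantities
\[
Y_i=\sum_{s\in D}\{\mathbf 1_{D_i}(s)+\xi_i(s)-1/A\}f_s
\]
satisfy
\[
\sum_iY_iP[i]=\sum_{s\in D}\{P(s)-P[D]\}f_s .
\]
Taking $P=1$ gives $\sum_iY_i=0$.

The merging rule is to take the next item from a child with $Y_i\le0$. This raises that $Y_i$ by at most $H$ and lowers all the others. So $Y_i\le H$ at all times, and $\sum_i|Y_i|\le2AH$. Hence
\begin{equation}\label{moments}
\Bigl|\sum_{s\in D}\{P(s)-P[D]\}f_s\Bigr|\le2AH\max_D|P| .
\end{equation}
This bound is trivial when $D$ is a single point.

On each child, $\xi_i$ is a polynomial in $\mathcal P$ with average zero. So \eqref{moments}, applied to the children, gives $|\sum_{s\in D}\xi_i(s)f_s|\le AH$. Let $e_D=\sum_{s\in D}(f_s-\bar f)$. The definition of $Y_i$ now gives $|e_{D_i}-e_D/A|\le3AH$. Since $e_Q=0$, induction gives $|e_D|\le6AH$ for every subcube. Together with \eqref{moments}, this proves the bound. In particular $|f_s-\bar f|\le CH$, so every item appears in the merged list.
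\end{proof}

\textbf{Step 1.} We pass from polynomials to smooth weights. Let $w$ be a smooth function on the convex hull of $Q$ whose derivatives of order $j\le r+1$ are at most $\Gamma B^{-Jj}$ in absolute value. Let $P_D$ be its Taylor polynomial of degree $r$ at a point of the subcube $D$. If $D$ has depth $j\ge1$ and parent $D^+$, then $|P_D-P_{D^+}|\le C\Gamma B^{-j(r+1)}$ on $D$. There are $B^{jr}$ subcubes of depth $j$, and $P_{\{s\}}(s)=w(s)$. Telescoping and Lemma~\ref{lem:multi} give
\begin{equation}\label{smooth}
\Bigl|\sum_{s\in Q}w(s)(f_s-\bar f)\Bigr|\le CH\Gamma\sum_{j\ge0}B^{-j}\le CH\Gamma .
\end{equation}

\textbf{Step 2.} Tile $\mathbb Z^r$ by cubes of side $B^J\in(\sqrt n/B,\sqrt n]$, and call a cube ``active'' if it lies in $n\mu(\mathcal K')$. At each point $s$ of an active cube, list the values of $p$ in increasing order, with their conditional null probabilities as masses. Append infinitely many dummy items of mass $H=\Delta_n$. An impossible value of $s$ gets dummy items only.

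Merge the lists of each active cube by Lemma~\ref{lem:multi}. Let $\hat p$ be the value of $\bar f$ just after an item is taken. At that moment $f_s=p$, so $|\hat p-p|\le C\Delta_n$. Outside the active cubes set $\hat p=p$. For $t\ge0$, the segment $\{\hat p\le t\}$ of a cube $Q$ has $t-H/|Q|<\bar f\le t$. Write $f_s(t)$ for its masses.

\textbf{Step 3.} Let $w_\beta$ be the mass function of $S$. We claim that, for all $\beta\in\mathcal B$ and $t\ge0$,
\begin{equation}\label{active}
\Bigl|\sum_{s\text{ in active cubes}}w_\beta(s)\{f_s(t)-t\}\Bigr|\le\delta_n:=C\Delta_nn^{-r/2}.
\end{equation}
Since $|f_s(t)-t|\le C\Delta_n$, we may assume that $n$ is large. Let $\mathcal K''\subset\operatorname{int}\mathcal B$ be a compact neighbourhood of $\mathcal K'$, and let $\Lambda$ be the log normalizing constant of the family.

Suppose that $\beta\notin\mathcal K''$. An active $s$ equals $n\mu(\beta')$ for some $\beta'\in\mathcal K'$, and
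\[
w_\beta(s)=w_{\beta'}(s)\exp[-n\{\Lambda(\beta)-\Lambda(\beta')-(\beta-\beta')\cdot\mu(\beta')\}]\le e^{-cn}
\]
by strict convexity of $\Lambda$. There are $O(n^r)$ active points, so \eqref{active} holds.

Suppose that $\beta\in\mathcal K''$. The characteristic function $\varphi_{\beta'}$ of one summand satisfies $|\varphi_{\beta'}(\xi)|\le e^{-c|\xi|^2}$ on $[-\pi,\pi]^r$, uniformly for $\beta'$ in a compact neighbourhood of $\mathcal K''$. This is because the differences of the support generate $\mathbb Z^r$. The inversion formula
\[
w_{\beta'}(s)=(2\pi)^{-r}\int_{[-\pi,\pi]^r}e^{-\mathrm i\xi\cdot s}\varphi_{\beta'}(\xi)^n\,d\xi
\]
therefore extends $w_{\beta'}$ to real $s$, with derivatives of order $j\le r+1$ bounded by $Cn^{-(r+j)/2}$.

Let a cube $Q$ have centre $n\mu(\beta)+\sqrt n\,y_Q$. Take $\beta'=\beta+n^{-1/2}y_Q/|y_Q|$, or $\beta'=\beta$ if $y_Q=0$. On $Q$,
\[
w_\beta(s)=w_{\beta'}(s)\exp\{(\beta-\beta')\cdot s+n\Lambda(\beta')-n\Lambda(\beta)\}.
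\]
The exponential factor has derivatives of order $j\le r+1$ bounded by $Cn^{-j/2}e^{-|y_Q|}$. So \eqref{smooth} applies with $\Gamma=Cn^{-r/2}e^{-|y_Q|}$. Replacing $\bar f$ by $t$ costs at most $H\Gamma$. Since $\sum_Qe^{-|y_Q|}\le C$, we obtain \eqref{active}.

\textbf{Step 4.} Set $\tilde p=\min\{1,\hat p+\delta_n\}$. The conditional probability of $\{\hat p\le t\}$ is $\min\{f_s(t),1\}$ at an active $s$ and at most $t$ elsewhere. So \eqref{active} shows that $\tilde p$ is valid. If $t\le1-C\Delta_n$, then $f_s(t)\le1$ at all active $s$. For $\beta\in\mathcal K$ the inactive cubes have probability at most $Ce^{-cn}$, because $\mu(\mathcal K)$ lies in the interior of $\mu(\mathcal K')$. Hence
\[
\Pr\nolimits_\beta(\tilde p\le t)\ge t-2\delta_n-Ce^{-cn},
\]
which proves the first part.

\textbf{Step 5.} For the second part, let $s=n\mu(\beta')$ with $\beta'\in\mathcal K'$. For large $n$, the local limit theorem gives $\Pr_{\beta'}(S=s)\ge cn^{-r/2}$. The inversion formula in dimension $r+1$ gives $\Pr_{\beta'}(S=s,X=x)\le Cn^{-(r+1)/2}$. So $\Delta_n\le Cn^{-1/2}$, and the upper bound follows.

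Finally, let $p'$ be a valid function of $(S,X)$. If $\Pr_\beta(p'\le1/2)<1/4$, the lower bound is immediate. Otherwise, Chebyshev's inequality places $(S,X)$ in a set of $O(n^{(r+1)/2})$ points with probability at least $7/8$. So $p'$ has an atom of mass at least $cn^{-(r+1)/2}$ at some $u\le1/2$. Validity gives $\Pr_\beta(p'<u)\le u-cn^{-(r+1)/2}$, and letting $t\uparrow u$ completes the proof. \qed

\end{document}
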